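# Beyond eval-Disconnectedness: Limits of Preference-Based ASP Encodings of Contextual Hierarchies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bozzato, Eiter and Kiesel reason on Contextualized Knowledge Repositories by generating justified models as answer sets and selecting among them with an asprin preference. For this they impose a syntactic condition, eval-disconnectedness. We study how far such a condition can be relaxed for a *schema*, that is, a repository in their normal form with designated input predicates. Particular attention goes to *monadic* schemas, whose defaults apply to single individuals and which use no number restrictions, role chains, role disjointness or irreflexivity.

For monadic schemas, correctness of their preference on all data is coNEXPTIME-complete. Some strict partial order is correct on all data exactly if the schema is *coherent*, meaning that all consistent data have a preferred model. We show that coherence is undecidable. Moreover, no recursively enumerable class of coherent monadic schemas captures all of them, even if a rewriting may add contexts and symbols and discard preferred models. For the full normal form, with polynomial-time translations of data and models, such a class exists if and only if TFNP has a complete problem. The lower bounds on coherence hold with one contextual relation and one eval-axiom, and also with two relations and no eval-axiom.

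## 1 Introduction

A Contextualized Knowledge Repository (CKR) distributes description logic axioms over a hierarchy of contexts (Serafini and Homola 2012). Inherited axioms may be defeasible, so that a more specific context can make justified exceptions to them (Bozzato et al. 2018). Bozzato, Eiter and Kiesel (2021), henceforth BEK, extended this model to several contextual relations, such as time and coverage.

Their reasoning method has two stages. An Answer Set Programming (ASP) program $PK(\mathfrak K)$ generates the justified models of a repository $\mathfrak K$, and an asprin preference (Brewka et al. 2015) selects the preferred ones. However, asprin expects a strict partial order, whereas the preference on CKR models can be cyclic. The correctness theorem of BEK therefore assumes *eval-disconnectedness*: the eval-expressions that import knowledge between contexts must not link the defaults of different contexts.

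This condition inspects the axioms and ignores the data, so it can be checked once when a repository is designed. It is also restrictive, since it excludes interaction between the exceptions of different contexts. One would like a best possible condition of this kind, or at least a syntactic fragment into which every well-behaved repository can be rewritten.

We establish limits on both goals, for repositories in the normal form of BEK and under unique names.

**(1)** We determine the cost of an exact condition for the preference of BEK. On monadic schemas (Definition 3), its correctness on all data is coNEXPTIME-complete.

**(2)** If any strict partial order may be used in the second stage, the exact condition is coherence. We show that coherence is undecidable, already for monadic schemas on a fixed hierarchy of four or five contexts.

**(3)** Rewriting within the monadic fragment does not help. Every recursively enumerable class of coherent monadic schemas misses some coherent monadic schema. This holds even if we only ask for a member that selects a nonempty subset of its preferred models on the same data.

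**(4)** If data and models may be translated in polynomial time, an exhaustive enumerable class exists precisely if TFNP has a complete problem. Pudlák (2017) conjectures that it has none.

Results (2)–(4) come from one construction, which turns the cycles of the model preference into a guess-and-check mechanism. Complete proofs are in the appendices.

## 2 Preliminaries

**Simple CKRs.** A simple CKR (sCKR) $\mathfrak K$ consists of finitely many contexts, strict partial orders $\prec_1,\dots,\prec_m$ on them, and a knowledge base for each context. We use the $\mathcal{SROIQ}$-RLD normal form of BEK. Besides assertions about named individuals, it has the following axioms, where $B$ may be $\bot$:

1. $A\sqsubseteq B,\quad A\sqcap A'\sqsubseteq B,\quad \exists R.A\sqsubseteq B,\quad A\sqsubseteq\exists R.\{a\}$;
2. $A\sqsubseteq\forall R.B,\quad R\sqsubseteq S,\quad \mathrm{Inv}(R,S)$;
3. $A\sqsubseteq{\leqslant}1R.\top,\quad R\circ R'\sqsubseteq S,\quad \mathrm{Dis}(R,S),\quad \mathrm{Irr}(R)$;
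4. $\mathit{eval}(A,\mathsf c)\sqsubseteq B,\quad \mathit{eval}(R,\mathsf c)\sqsubseteq S$.

Here $\mathit{eval}(X,\mathsf c)$ denotes the extension of $X$ at $\mathsf c$. An axiom $\alpha$ of groups 1–3 may be declared defeasible for $\prec_i$, written $\mathrm D_i(\alpha)$. Strict axioms with nested concepts abbreviate their usual normalization with fresh names.

As in the correctness theorem of BEK, we assume unique names and use Herbrand interpretations. A *predicate* is a concept or role name together with a context. Axioms then become Datalog rules and constraints with at most three variables.

Let $\preceq_*$ be the reflexive and transitive closure of the union of all relations, and $\preceq_{-i}$ that of all relations except $\prec_i$. A strict axiom at $\mathsf d$ holds at every $\mathsf c\preceq_*\mathsf d$. An axiom $\mathrm D_i(\alpha)$ at $\mathsf d$ is strict at every $\mathsf b\preceq_{-i}\mathsf d$, and holds up to exceptions at every $\mathsf c\prec_i\mathsf b$. We call $(\alpha,i,\mathsf c)$ a *sort* at $(i,\mathsf c)$, and $\mathsf b$ a *source* of this sort.

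An *instance* is a sort with a tuple of individuals, as in the overriding atoms of $PK(\mathfrak K)$. For group 1 the tuple is the individual to which the inclusion is applied. Otherwise it instantiates all variables of the rule.

**Justified models.** A *CAS-model* consists of a set $\chi$ of instances, its exceptions, and an interpretation satisfying the strict rules and all instances outside $\chi$. It is *justified* if every $e\in\chi$ has a clashing set that holds in all CAS-models with exceptions $\chi$. A clashing set is a satisfiable set of assertions contradicting $e$. The answer sets of $PK(\mathfrak K)$ represent the justified sets of exceptions (BEK, Lemma 1).

We work with the instances that are kept. Let $\mathit{Inst}$ be the set of instances over the individuals occurring in $\mathfrak K$. A set $M\subseteq\mathit{Inst}$ is *consistent* if it has a model together with the strict rules. In that case it has a least model $J_M$. We call $M$ *justified* if $\mathit{Inst}\setminus M$ is the exception set of a justified CAS-model.

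**Preferences.** When $M'$ is compared with $M$, a sort is *gained* if it has an instance in $M'\setminus M$, and *lost* if it has one in $M\setminus M'$. The local preference of BEK reads as follows.

*(LP)* $M'\ge_{i,\mathsf c}M$ if, for every source $\mathsf b$ of a lost sort at $(i,\mathsf c)$, some gained sort at $(i,\mathsf c)$ has a source $\mathsf b'\prec_i\mathsf b$.

If this holds and its converse fails, $M'$ is *better* and $M$ is *worse* at $(i,\mathsf c)$. With truth values read as 0 and 1, put
$$\sigma_i(M',M)=[M'\text{ is better at some }(i,\mathsf c)]-[M'\text{ is worse at some }(i,\mathsf c)].$$

*(MP)* $M'>_{\rm MP}M$ if some $\sigma_i(M',M)$ is nonzero and the first such value is $1$.

Thus, as in BEK, a relation passes the decision to the next one if it favours neither side. Their asprin preference `GlobPref` combines (LP) by the Pareto rule over contexts and lexicographically over relations. With relations ranked as in (MP), it is the following.

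*(GP)* $M'>_{\rm GP}M$ if $M'\ne M$ and, for the first relation $i$ on which they differ, $M'\ge_{i,\mathsf c}M$ for all $\mathsf c$.

A justified set is *optimal* for a preference if no justified set is preferred to it. We identify *CKR models* with the $>_{\rm MP}$-optimal sets.

**Total search problems.** A problem in TFNP is a polynomial-time relation $R(x,y)$ such that every $x$ has a solution $y$ and all solutions have polynomial length (Megiddo and Papadimitriou 1991). It *reduces* to $Q$ if there are polynomial-time functions $f,g$ such that $Q(f(x),z)$ implies $R(x,g(x,z))$. Completeness refers to these reductions.

## 3 Exact and Coherent Schemas

**Definition 1 (schema).** A *schema* $\mathfrak S$ is an sCKR with a finite set of *input predicates*. *Data* are a finite set $\mathcal A$ of facts over the inputs, and $\mathfrak S[\mathcal A]$ results from asserting them in their contexts. The data are *admissible* if the strict rules of $\mathfrak S[\mathcal A]$ are satisfiable.

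**Definition 2 (exactness and coherence).** A schema is *exact* if, for all admissible data, the $>_{\rm GP}$-optimal sets are the CKR models. It is *coherent* if it has a CKR model for all admissible data.

An incoherent schema entails every assertion on some data that satisfy all its strict axioms. Coherence is therefore of interest independently of any encoding.

**Recognizing preferred models.** Two lemmas give a combinatorial description of the semantics.

**Lemma 1.** *Justified exceptions lie in $\mathit{Inst}$, and the justified sets are the maximal consistent sets.*

**Lemma 2.** *Let $>$ be $>_{\rm MP}$ or $>_{\rm GP}$. A set $M$ is optimal iff it is consistent and no consistent $M'$ satisfies $M'>M$. If there are $k$ sorts, it suffices to test at most $(2|\mathit{Inst}|+2)^k$ sets $M'$. In particular, optimality is decidable in polynomial time for a fixed schema.*

It follows that coherence marks the reach of the two-stage method.

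**Proposition 1.**

(i) *A schema is coherent iff, for all admissible data, some strict partial order on the justified sets has the CKR models as its optimal elements. For a fixed coherent schema, this order can be chosen decidable in polynomial time.*

(ii) *Every exact schema is coherent, and one of its CKR models can be computed in polynomial time from admissible data.*

**Monadic schemas.** The following fragment contains $\mathcal{ELI}_\bot$ with defeasible inclusions between concept names. It restricts neither the hierarchy nor the use of eval.

**Definition 3 (monadic schema).** A schema is *monadic* if it has no axiom of group 3 and all its defeasible axioms belong to group 1.

A *merging* $\pi$ maps each individual of $\mathfrak S[\mathcal A]$ to the representative of its class in some partition, in which the individuals of $\mathfrak S$ form singleton classes. It *respects* a consistent set $M$ if merged individuals satisfy the same unary predicates in $J_M$ and have instances of the same sorts in $M$.

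**Lemma 3.** *Let $\mathfrak S$ be monadic and let $\pi$ respect $M$. Then $\pi(M)$ is consistent in $\mathfrak S[\pi(\mathcal A)]$, with least model $\pi(J_M)$. If $M$ is optimal for $>_{\rm MP}$ or $>_{\rm GP}$, then $\pi(M)$ is optimal for the same preference.*

A failure of exactness is witnessed by two sets, so merging reduces it to exponentially many individuals. The resulting complexity bound is tight.

**Theorem 1.** *Exactness of monadic schemas is coNEXPTIME-complete. Hardness holds with one contextual relation and one eval-axiom.*

A failure of coherence concerns all justified sets at once, and we show next that it can be much harder to find.

## 4 Simulating Computations with Cyclic Preferences

**Frames.** A *core* $\langle\mathcal K,\mathcal D\rangle$ consists of eval-free strict axioms $\mathcal K$ and a set $\mathcal D$ of concept names. It may use two distinguished names, $\mathit{Dom}$ and $\mathit{Bad}$. We place it in one of two hierarchies.

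- *Frame E* has one relation, generated by $\mathsf c_k\prec\mathsf d_k\prec\mathsf t$ for $k=1,2$.
- *Frame R* is a $2\times2$ grid with two relations: $\mathsf c\prec_1\mathsf d_1$, $\mathsf d_2\prec_1\mathsf t$, $\mathsf c\prec_2\mathsf d_2$ and $\mathsf d_1\prec_2\mathsf t$. Here we put $\mathsf c_1=\mathsf c_2=\mathsf c$.

The contents are as follows, where $\mathit{Ok},\mathit{Bad}',S_k,\bar S_k$ are fresh names.

| Context | Axioms |
|---|---|
| $\mathsf t$ | $\mathit{Dom}(o)$ |
| $\mathsf d_1$ | $\mathrm D(\mathit{Dom}\sqsubseteq Y)$ for $Y\in\mathcal D\cup\{S_1,\bar S_1\}$ |
| $\mathsf d_2$ | $\mathrm D(\mathit{Dom}\sqsubseteq Y)$ for $Y\in\{\mathit{Ok},S_2,\bar S_2\}$ |
| $\mathsf c_1$ | $\mathcal K$ and $S_1\sqcap\bar S_1\sqsubseteq\bot$ |
| $\mathsf c_2$ | $S_2\sqcap\bar S_2\sqsubseteq\bot$, $\ \mathit{Bad}'\sqcap\mathit{Ok}\sqsubseteq\bot$, and the link |

The link is $\mathit{eval}(\mathit{Bad},\mathsf c_1)\sqsubseteq\mathit{Bad}'$ in frame E and $\mathit{Bad}\sqsubseteq\mathit{Bad}'$ in frame R. The axioms at $\mathsf d_k$ are defeasible for the relation joining $\mathsf c_k$ to $\mathsf d_k$. Their instances form *part $k$*, and $M_k$ denotes the restriction of $M$ to part $k$. We write $Y(x)$ also for the instance of a default with right side $Y$ at $x$.

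**Lemma 4.** *In either frame, a consistent set $M$ is a CKR model if each $M_k$ is a maximal consistent subset of part $k$. The converse holds if the data do not mention the names $S_k,\bar S_k$.*

Intuitively, exchanging $S_k$ and $\bar S_k$ prevents part $k$ from counting as worse. Neither part can then block an improvement of the other.

**Example 1.** Take $\mathcal K=\emptyset$, $\mathcal D=\{\mathit{Bad}\}$ and no data. Every maximal consistent subset of part 1 contains $\mathit{Bad}(o)$, and every one of part 2 contains $\mathit{Ok}(o)$. So there is no CKR model, although $>_{\rm GP}$-optimal sets exist. Frame R is eval-free. With (MP) as defined, Theorem 2 of BEK thus needs a further hypothesis when there are two relations. Frame E does not depend on how ties between relations are treated. ◇

**Guessing and checking.** Let the inputs be the concepts $\mathit{Dom},I$ and the roles $u,h,v$, all at $\mathsf t$. Data $\mathcal A$ define a finite interpretation with domain
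$$\Delta=\{o\}\cup\{x\mid\mathit{Dom}(x)\in\mathcal A\},$$
in which $I,u,h,v$ consist of the asserted facts over $\Delta$.

Let $C$ be an $\mathcal{ALC}$ concept over $I,u,h,v$ and further concept names, called *labels*. A *solution* of $C$ on $\mathcal A$ assigns subsets of $\Delta$ to the labels so that $o$ satisfies $C$.

**Lemma 5.** *From $C$ one can compute, in either frame, a monadic schema $\mathfrak S(C)$ with these inputs for which all data are admissible. The extensions of the labels at $\mathsf c_1$ in $J_M$, for the CKR models $M$ of $\mathfrak S(C)[\mathcal A]$, are exactly the solutions of $C$ on $\mathcal A$.*

**Machines.** Let $T$ be a nondeterministic Turing machine with one tape, infinite to the right. On input $w\in\{0,1\}^*$ it starts in state $q_0$ on the first cell of ${\vdash}w0^\omega$. Moves off the left end are not applicable. We call $T$ *perpetual* if it has an infinite run on every input.

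**Theorem 2.** *From $T$ one can compute a concept $C_T$ such that, in either frame, the schema $\mathfrak S_T=\mathfrak S(C_T)$ has the following properties.*

(i) *$\mathfrak S_T$ is coherent iff $T$ is perpetual.*

(ii) *From $w$ and a unary number $\ell\ge1$ one can compute data $\mathcal G$ in polynomial time, such that a polynomial-time function maps the CKR models of $\mathfrak S_T[\mathcal G]$ onto the runs of $\ell$ steps of $T$ on $w$.*

The difficulty is that coherence quantifies over all data, and monadic axioms cannot force the data to be a grid. We therefore let a solution either exhibit a defect of the data or write a run of $T$ on them.

## 5 Limits of Syntactic Conditions

**Deciding coherence.** There is no decidable exact test. With number restrictions, this remains so when no predicate is protected from the data.

**Theorem 3.** *In either frame:*

(i) *coherence is $\Pi^0_1$-complete for the monadic schemas $\mathfrak S_T$;*

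(ii) *if strict axioms $A\sqsubseteq{\leqslant}1R.\top$ are allowed, coherence is undecidable for schemas in which every predicate is an input.*

**Rewriting the schema.** Undecidability alone leaves room for a satisfactory syntax. For example, domain independence of first-order queries is undecidable, yet every domain independent query has a safe equivalent. We rule out the analogous situation under a requirement weaker than equivalence.

**Definition 4 (refinement).** Let $\rho$ be an arity-preserving injection from the predicates of $\mathfrak S$ to those of $\mathfrak S'$ that maps the inputs onto the inputs. Identify predicates along $\rho$. Then $\mathfrak S'$ *refines* $\mathfrak S$ if, for all data $\mathcal A$ admissible for $\mathfrak S$:

- $\mathcal A$ is admissible for $\mathfrak S'$;
- for each CKR model $M'$ of $\mathfrak S'[\mathcal A]$, the restriction of $J_{M'}$ to the predicates of $\mathfrak S$ is $J_M$ for some CKR model $M$ of $\mathfrak S[\mathcal A]$.

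A refinement may use another hierarchy, more relations and auxiliary predicates. It may also omit CKR models.

**Theorem 4.** *No recursively enumerable class of coherent monadic schemas contains a refinement of every coherent monadic schema. In either frame, each such class fails on some coherent $\mathfrak S_T$.*

By Lemma 3, one can decide whether a monadic schema produces only solutions of $C_T$. A class as in the theorem would then supply a checkable certificate for every perpetual machine.

**Translating the data.** An implementation could also transform the data before reasoning and decode the models afterwards.

**Definition 5 (translation).** $\mathfrak S$ *translates into* $\mathfrak S'$ if there are polynomial-time functions $f,g$ such that, for all $\mathcal A$ admissible for $\mathfrak S$, the data $f(\mathcal A)$ are admissible for $\mathfrak S'$, and $g(\mathcal A,\cdot)$ maps the CKR models of $\mathfrak S'[f(\mathcal A)]$ onto those of $\mathfrak S[\mathcal A]$.

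The next theorem covers the full normal form.

**Theorem 5.** *The following are equivalent.*

(i) *TFNP has a complete problem.*

(ii) *In each of the two frames, there is a coherent schema $\mathfrak S_T$ into which every coherent schema translates.*

(iii) *There is a recursively enumerable class of coherent schemas such that every coherent schema translates into a member.*

If P = NP, then (i) holds. Extending Theorem 4 to translations would therefore prove P ≠ NP. For the exact schemas, a standard hardness assumption suffices.

**Corollary 1.** *If every coherent schema translates into an exact one, then every problem in TFNP, including integer factoring, is solvable in polynomial time.*

## 6 Discussion and Conclusions

We examined conditions under which the CKR models of a schema can be selected from its justified models by a strict partial order. Our bounds do not exclude encodings that alter $PK(\mathfrak K)$ to discard non-preferred models. For a fixed schema, Lemma 2 gives a polynomial-time test for doing so. Such an encoding can have no answer set on admissible data, and Theorems 3–5 then limit the conditions that guarantee one.

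The closest earlier result is due to Papadimitriou and Yannakakis (1997). They showed that it is undecidable whether a Datalog program with negation has a fixpoint on every database. In our setting justified models always exist on admissible data, and undecidability arises from the preference alone. Bienvenu et al. (2025) ask whether preference rules induce an acyclic priority between facts on all data. That problem is undecidable for first-order rule bodies, and in coNP for positive bodies over DL-Lite. Our preference is fixed by the semantics and compares models. Theorems 4 and 5 go beyond undecidability, as they concern the existence of a syntax.

Several techniques are adapted from earlier work. Lemma 1 is close to the characterization of satisfiability for defeasible DL-Lite by Bozzato et al. (2022). Input signatures and the detection of grid defects by auxiliary concept names appear in the study of query emptiness by Baader et al. (2016). Lemma 3 is a filtration argument, in the spirit of those for circumscription by Bonatti et al. (2009). Stolboushkin and Taitslin (1999) refuted an effective syntax for finite queries by means of a decidable equivalence test. The passage from an enumeration of total problems to a complete one is standard; see Pudlák (2017).

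**Outlook.** Theorem 4 is proved only for classes of monadic schemas. We leave open whether it holds unconditionally when refinements may use the full normal form. We also leave open whether coherence is decidable for monadic schemas in which every predicate is an input.

## Appendix A Proofs for Exact and Coherent Schemas

*Proof of Lemma 1.* The least CAS-model for any set of exceptions has facts only about individuals of $\mathfrak K$. It satisfies every instance mentioning another individual, so no such instance is a justified exception.

If $M$ is justified, each $e\in\mathit{Inst}\setminus M$ fails in all models of $M$. Hence $M$ is maximal consistent.

Conversely, let $M$ be maximal consistent and $e\in\mathit{Inst}\setminus M$. Then $J_M$ violates a ground rule of $e$, and the body of this rule holds in all models of $M$. Its body and head together imply $e$. Indeed, $e$ consists of one rule, of rules with a common head, or of the two converse rules of an Inv axiom. By maximality, the head therefore fails in all models of $M$.

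The body atoms and the negated head, if there is one, form the required clashing set. A negated role atom is written as $(\neg\exists R.\{y\})(x)$. □

*Proof of Lemma 2.* If $M$ and $M'$ differ at $(i,\mathsf c)$, then (LP) cannot hold in both directions, as this would give an infinite descending chain of sources. Hence $M'$ is better there iff $M'\ge_{i,\mathsf c}M$ and some sort is gained there. Both preferences consequently have three properties.

(a) Whether $M'>M$ depends only on the gained and lost sorts.

(b) If $M'\supsetneq M$, then $M'>M$.

(c) If $M'>M$ and $M''\supseteq M'$, then $M''>M$.

For (c), enlarging $M'$ only adds gains and removes losses. This preserves (LP) and being better, and it cannot make $M'$ worse where it was not. So no $\sigma_i$ decreases, which settles $>_{\rm MP}$. For $>_{\rm GP}$, either the first differing relation stays the same, or it is an earlier one on which $M''$ properly contains $M$.

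Every consistent set extends to a maximal one. The first claim thus follows from (b), (c) and Lemma 1.

Given $M'$, form a subset by taking all instances in $M$ of each sort that is not lost, and one instance in $M'\setminus M$ of each gained sort. This subset has the same gained and lost sorts as $M'$. By (a), only sets of this form need testing, and there are at most $2(|\mathit{Inst}|+1)$ choices per sort. □

*Proof of Proposition 1.* (i) A nonempty finite strict partial order has an optimal element, which gives one direction. For the other, prefer each CKR model to each justified set that is not a CKR model, and apply Lemma 2.

(ii) Order the instances by relation. Within relation $i$, order them by their earliest source in a linear extension of $\prec_i$. Build $M$ by adding each instance in turn if consistency permits.

Suppose that $M'>_{\rm GP}M$ is consistent, and let $e$ be the first instance on which the two differ. By construction, $e\in M\setminus M'$. Its relation is the first on which they differ. So (LP) requires an instance in $M'\setminus M$ with a source below the earliest source of $e$. That instance precedes $e$, a contradiction. Thus $M$ is $>_{\rm GP}$-optimal, and by exactness a CKR model. □

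*Proof of Lemma 3.* A rule body of a monadic schema consists either of unary atoms on one variable, or of one atom $R(x,y)$ and unary atoms on $x,y$. A match of such a body in $\pi(J_M)$ lifts to $J_M$: choose a preimage of the individual or of the role fact, and use that merged individuals satisfy the same unary predicates. If the rule belongs to an instance in $\pi(M)$, the lifted instance is in $M$.

Hence $\pi(J_M)$ is a model of $\pi(M)$ and the strict rules. It is least because $\pi$ maps derivations to derivations.

Suppose that $M'$ is consistent in $\mathfrak S[\pi(\mathcal A)]$ and $M'>\pi(M)$. Then $\pi^{-1}(M')$ is consistent, since a derivation of $\bot$ from it would map to one from $M'$. Also $M=\pi^{-1}(\pi(M))$. Comparing $\pi^{-1}(M')$ with $M$ therefore gives the same gained and lost sorts as comparing $M'$ with $\pi(M)$. So $\pi^{-1}(M')>M$, and $M$ is not optimal by Lemma 2. □

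*Proof of Theorem 1.* **Membership.** Since $>_{\rm GP}$ is contained in $>_{\rm MP}$, exactness fails iff some data have a $>_{\rm GP}$-optimal $M$ and a consistent $M'>_{\rm MP}M$. Apply the coarsest merging that respects both sets. By Lemma 3 and property (a), this gives a counterexample with exponentially many individuals. It can be guessed and, by Lemma 2, checked in exponential time.

**Hardness.** It is NEXPTIME-complete to decide whether a graph on $\{0,1\}^n$, whose adjacency relation is given by a circuit, is 3-colourable (Papadimitriou and Yannakakis 1986). We build a schema that is exact iff the graph is not 3-colourable.

The hierarchy is generated by $\mathsf c_1\prec\mathsf p_k\prec\mathsf g_k$ for $k=1,2$ and by $\mathsf c_2\prec\mathsf d$. The defaults are $\mathit{Dom}\sqsubseteq P_k$ at $\mathsf p_k$, $O\sqsubseteq G_k$ at $\mathsf g_k$, and $O\sqsubseteq\mathit{Ok}$ at $\mathsf d$. Context $\mathsf c_2$ contains $O(o)$ and $\mathit{eval}(\mathit{Bad},\mathsf c_1)\sqcap\mathit{Ok}\sqsubseteq\bot$.

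The inputs, all at $\mathsf c_1$, are $\mathit{Dom}$, three colour names, and bit names $V_i^0,V_i^1$ and roles $f_i$ for $i\le n$. The strict axioms at $\mathsf c_1$ are as follows.

- The colours are pairwise disjoint, and so are $V_i^0,V_i^1$.
- $V_j^b\sqcap\exists f_i.V_j^{b'}\sqsubseteq\bot$ if $j=i$ and $b=b'$, or if $j\ne i$ and $b\ne b'$.
- An individual is $\mathit{Good}$ if it has a colour, a value for every bit, and an $f_i$-successor in $\mathit{Dom}$ for every $i$.
- $O(o)$, $\ \mathit{Dom}(o)$, $\ \mathit{Dom}\sqsubseteq\exists u.\{o\}$, $\ P_k\sqcap\exists u.G_{3-k}\sqsubseteq\bot$, and $G_1\sqcap G_2\sqsubseteq\mathit{Bad}$.
- $P_k\sqcap\mathit{Good}\sqcap Z\sqsubseteq\forall u.Z^{(k)}$ for every bit or colour name $Z$.
- If the names $Z^{(1)}$ and $Z^{(2)}$ each describe a complete coloured vertex, $\bot$ is derived unless the two vertices are adjacent and equally coloured. If a description is missing, this derivation is blocked.

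The last item takes polynomially many Horn axioms, using one name for each truth value of each gate. The schema is monadic. Instances whose premise can never hold belong to every justified set, and we suppress them.

Call a consistent set $\{P_1(x),P_2(y)\}$ with $x,y\in\mathit{Dom}$ a *test*. If admissible data have no test, all members of $\mathit{Dom}$ are good. Every vertex then occurs, by flipping bits starting from $o$, and adjacent vertices have different colours. Conversely, a 3-colouring gives admissible data without a test, using one individual per vertex with $o$ among them.

Let $M^*=\{G_1(o),G_2(o)\}$. This is the only consistent set that derives $\mathit{Bad}$.

Suppose that there is no test, and let $M'\ge_{1,\mathsf c_1}M^*$ be consistent. If $M'$ contained some $P_k(x)$, it would lose $G_{3-k}(o)$. By (LP) it would also contain some $P_{3-k}(y)$, and hence a test. So it gains and loses nothing at $\mathsf c_1$, and $M'=M^*$. Thus $M^*$ is $>_{\rm GP}$-optimal. However, $\{P_1(o),\mathit{Ok}(o)\}$ is consistent, better at $\mathsf c_2$ and not worse at $\mathsf c_1$. Hence $M^*$ is not a CKR model.

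Suppose instead that there is a test, and let $M$ be $>_{\rm GP}$-optimal. At $\mathsf c_1$, a test is better than every set without $P_k$-instances. So $M\ne M^*$, and $\mathit{Ok}(o)\in M$ by maximality. Any justified $M'>_{\rm MP}M$ must then be better at $\mathsf c_1$. If $M'=M^*$, then $M$ has no $P_k$-instance, since its loss could not be compensated, and we may replace $M'$ by a test. In either case $M'\cup\{\mathit{Ok}(o)\}$ is consistent and $>_{\rm GP}$-preferred to $M$, a contradiction. So $M$ is a CKR model. □

## Appendix B Proofs for the Simulation

*Proof of Lemma 4.* Every sort of part $k$ has the single source $\mathsf d_k$. So $M'$ is better in part $k$ iff $M'_k\supsetneq M_k$. A preferred set must be better in some part, which proves the first claim by Lemma 2.

Conversely, let $M_k\cup\{e\}$ be consistent, where $e\notin M_k$ is in part $k$. Put $l=3-k$. One of $S_l(o),\bar S_l(o)$, say $s$, is not in $M$. The set $M_k\cup\{e,s\}$ is consistent, since nothing derives the opposite of $s$ at $\mathsf c_l$. It is better than $M$ in part $k$ and not worse in part $l$. In both frames it is therefore preferred to $M$. □

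*Proof of Lemma 5.* Assume that $C$ is a disjunction in negation normal form, with $\top$ and $\bot$ expressed through a label. For each subconcept $B$, including the names, introduce $X_B$ and $\bar X_B$. For a label $A$, let $X_A$ be $A$ itself. For the subconcepts that occur, $\mathcal K$ contains
$$X_C(o),\qquad X_B\sqcap\bar X_B\sqsubseteq\bot,\qquad X_{\neg A}\sqcap A\sqsubseteq\bot,$$
$$X_{B_1\sqcap B_2}\sqcap\bar X_{B_j}\sqsubseteq\bot\quad(j=1,2),\qquad X_{\forall r.B}\sqcap\exists r.\bar X_B\sqsubseteq\bot.$$
The *requirements* are the disjunctions
$$X_B\sqcup\bar X_B,\qquad \bar X_I\sqcup I,\qquad \bar X_{B_1\sqcup B_2}\sqcup X_{B_1}\sqcup X_{B_2},\qquad \bar X_{\exists r.B}\sqcup\exists r.X_B.$$
For each requirement $\varphi$, take a fresh name $N_\varphi$. Add $N_\varphi\sqsubseteq\mathit{Bad}$ to $\mathcal K$, together with $N_\varphi\sqcap E\sqsubseteq\bot$ for each disjunct $E$ of $\varphi$. Let $\mathcal D$ consist of all $X_B$, $\bar X_B$ and $N_\varphi$.

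No constraint is violated by the input facts, $\mathit{Dom}(o)$ and $X_C(o)$, so all data are admissible. Instances outside $\Delta$ are vacuous, and we suppress them. Every maximal consistent subset of part 2 contains $\mathit{Ok}(x)$ for all $x\in\Delta$. By Lemma 4, the first parts of CKR models are therefore exactly the maximal consistent subsets of part 1 without any $N_\varphi(x)$.

Let $M_1$ be such a set. Adding $N_\varphi(x)$ is inconsistent, so every $x\in\Delta$ satisfies every requirement in $J_{M_1}$. In particular, exactly one of $X_B(x),\bar X_B(x)$ holds.

By induction on $B$, if $X_B(x)$ holds then $x$ satisfies $B$. This is immediate for labels. For $I$, disjunctions and existential restrictions it follows from the requirements. For negated names, conjunctions and universal restrictions it follows from the disjointness axioms. Since $X_C(o)$ holds, the labels form a solution.

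Conversely, take a solution. For $x\in\Delta$ and each $B$, keep $X_B(x)$ or $\bar X_B(x)$ according to whether $x$ satisfies $B$. Keep also $S_1(x)$. This set is consistent and satisfies all requirements. Every omitted instance of part 1 conflicts with it, so it is maximal. □

*Proof of Theorem 2.* **Tiles.** We write tiles as (west, south, east, north), with a neutral colour $\circ$. For all states $q$ and symbols $a$ there are a copying tile and two receiving tiles:
$$(\circ,a,\circ,a),\qquad(\overrightarrow q,a,\circ,qa),\qquad(\circ,a,\overleftarrow q,qa).$$
A transition that reads $a$ in state $q$, writes $b$ and enters $q'$ has the tile $(\circ,qa,\overrightarrow{q'},b)$ if it moves right, and $(\overleftarrow{q'},qa,\circ,b)$ if it moves left.

A *tiling* for $w=w_1\cdots w_W$ and $H\ge0$ assigns tiles to $\{0,\dots,W\}\times\{0,\dots,H\}$ so that adjacent sides match. The west sides of column 0 must be $\circ$, and the south sides of row 0 must read $(q_0{\vdash}),w_1,\dots,w_W$. The other two borders are unconstrained. Every run of $H+1$ steps on $w$ gives a tiling, by cutting its space-time diagram after column $W$.

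Conversely, if $W\ge2H+2$, every tiling determines such a run. Assume inductively that the south sides of row $j$, in columns $0,\dots,W-j$, show an initial segment of a configuration reached in $j$ steps. The head is in a column at most $j$, and its tile is the only transition tile in this segment. A tile in columns $0,\dots,W-j-1$ is receiving iff that transition tile points at it. Since $j+1\le W-j-1$, the north sides in these columns show the next configuration, including its head. Applied to the tiling of a run, this procedure returns that run.

**Defects.** Put $\Box B=B\sqcap\forall u.B$ and $\Diamond B=B\sqcup\exists u.B$. Let $U\subseteq\Delta$ consist of $o$ and its $u$-successors. The concept $\mathit{Def}$ is the disjunction of the following concepts, for $(r,s)=(h,v)$ and $(r,s)=(v,h)$, with a label $L$.

| Concept | True at $o$ for some choice of $L$ iff |
|---|---|
| $\Box L\sqcap\Diamond\exists r.\neg L$ | $U$ is not closed under $r$ |
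| $\Diamond(\exists r.L\sqcap\exists r.\neg L)$ | some $x\in U$ has two $r$-successors |
| $\Diamond(\exists r.\exists s.L\sqcap\forall s.\forall r.\neg L)$ | some $x\in U$ has an $rs$-successor that is not an $sr$-successor |
| $\Diamond(\exists r.\top\sqcap\exists s.\top\sqcap\forall r.\forall s.\bot)$ | some $x\in U$ has both kinds of successor but no $rs$-successor |
| $L\sqcap\Box(\neg L\sqcup\exists r.L)$ | an infinite $r$-path starts at $o$, assuming $U$ is closed under $r$ |

In the first three rows, take for $L$ the set $U$, one of the two successors, and the offending successor, respectively. In the last row, take the elements of the path. The converse directions follow by reading the concepts.

Suppose that $\mathit{Def}$ has no solution. Then $h$ and $v$ are commuting partial functions on $U$, and their composition is defined wherever both are. Let $W$ and $H$ be the finite lengths of the maximal $h$-path and $v$-path from $o$.

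Completing squares row by row shows that $x_{i,j}=v^j(h^i(o))$ exists for all $i\le W$ and $j\le H$, and that $h$ and $v$ increment the respective coordinates. By commutation, $h$ is undefined at $x_{W,j}$ and $v$ is undefined at $x_{i,H}$. The maximal paths from $x_{i,j}$ thus have lengths $W-i$ and $H-j$. So these elements are distinct and form a rectangle closed under $h$ and $v$.

**The concept.** Take labels $\mathit{Act},\mathit{Row},\mathit{Col}$ and one label for each tile $\tau$. Let $[\psi]$ be the disjunction of the tiles with property $\psi$. Let $\Phi$ be the conjunction of
$$\begin{aligned}
\mathit{Act}&\to(\text{exactly one tile})\sqcap\forall h.\mathit{Act}\sqcap\forall v.\mathit{Act},\\
\tau&\to\forall h.[\text{west}=\text{east}(\tau)]\sqcap\forall v.[\text{south}=\text{north}(\tau)]\quad\text{for all }\tau,\\
\mathit{Col}&\to[\text{west}=\circ]\sqcap\forall v.\mathit{Col},\\
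\mathit{Row}&\to(I\to[\text{south}=1])\sqcap(\neg I\to[\text{south}=0])\sqcap\forall h.\mathit{Row}.
\end{aligned}$$
Define
$$C_T=\mathit{Def}\sqcup\big(\mathit{Act}\sqcap\mathit{Col}\sqcap[\text{south}=q_0{\vdash}]\sqcap\forall h.\mathit{Row}\sqcap\Box\Phi\big).$$

For (ii), put $H=\ell-1$ and pad $w$ with zeros to length $W=\max(|w|,2H+2)$. Let $\mathcal G$ be the corresponding rectangle with $o=(0,0)$. All cells are in $\mathit{Dom}$ and are $u$-successors of $o$, and $I$ marks the cells $(i,0)$ with $w_i=1$. Here $\mathit{Def}$ has no solution. Hence every solution of $C_T$ carries a tiling, and every tiling extends to a solution. Lemma 5 gives (ii).

For (i), let $\mathfrak S_T$ be coherent. By (ii), $T$ has runs of every length on each input, and by König's lemma it is perpetual.

Conversely, let $T$ be perpetual and take any data. If $\mathit{Def}$ has a solution, so does $C_T$. Otherwise, read a word $w$ from the extension of $I$ on $x_{1,0},\dots,x_{W,0}$, and tile the rectangle using an infinite run on $w$. Put $\mathit{Act}$ on the rectangle, $\mathit{Col}$ on column 0, and $\mathit{Row}$ on row 0 except $o$. Leave all other elements unlabelled. This is a solution, so Lemma 5 yields a CKR model. □

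## Appendix C Proofs for Syntactic Conditions

*Proof of Theorem 3.* (i) Existence of a CKR model is decidable for given data, which gives membership. For hardness, let $T$ ignore its input and simulate a given deterministic machine on the empty tape. By Theorem 2, $\mathfrak S_T$ is coherent iff that machine does not halt.

(ii) It is undecidable whether a finite set of Wang tiles tiles some torus (Gurevich and Koryakov 1972). Given such a set, use its tiles as concept names and take $\mathcal D=\{P_0,\mathit{Bad}\}$. For $r\in\{h,v\}$, $Z\in\{\mathit{Dom},\mathit{Bad}\}$, all tiles $\tau$ and $0\le j\le5$, let $\mathcal K$ contain
$$Z\sqsubseteq\forall r.Z,\qquad\exists r.Z\sqsubseteq Z,\qquad\mathit{Dom}\sqsubseteq{\leqslant}1r.\top,\qquad P_j\sqcap\mathit{Bad}\sqsubseteq\bot,\qquad P_2\sqcap P_5\sqsubseteq\bot,$$
$$P_0\sqsubseteq\forall h.P_1,\qquad P_1\sqsubseteq\forall v.P_2,\qquad P_0\sqcap\tau\sqsubseteq P_3,\qquad P_3\sqsubseteq\forall v.P_4,\qquad P_4\sqsubseteq\forall h.P_5.$$
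Add $\tau\sqcap\exists r.\tau'\sqsubseteq\bot$ whenever $\tau'$ may not follow $\tau$ in direction $r$. Every predicate is an input.

If a torus can be tiled, assert it at $\mathsf t$, with $o$ among its cells. These data are admissible, and no $P_0(x)$ is consistent. So every maximal consistent subset of part 1 derives $\mathit{Bad}(o)$, while every one of part 2 contains $\mathit{Ok}(o)$. By Lemma 4, there is no CKR model.

Suppose that no torus can be tiled, and take admissible data. Consider the connected components of the undirected graph of $h\cup v$ in $J_\emptyset$ at $\mathsf c_1$. Both $\mathit{Dom}$ and $\mathit{Bad}$ are constant on each component.

Every component inside $\mathit{Dom}$ has an element $x$ that lacks a tile or lacks a common $hv$- and $vh$-successor. Otherwise $h,v$ would be commuting total functions on a finite, compatibly tiled set. There would be $a,b\ge0$ and $p,q\ge1$ with $h^{a+p}=h^a$ and $v^{b+q}=v^b$. Choosing one tile per element, the elements $h^{a+i}(v^{b+j}(y))$ for a fixed $y$ would tile a $p\times q$ torus.

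In each component inside $\mathit{Dom}$ where neither $\mathit{Bad}$ nor any $P_j$ holds, keep $P_0(x)$ for one such $x$. These instances are jointly consistent. Extend them to a maximal consistent subset $M_1$ of part 1.

Then $M_1$ derives no $\mathit{Bad}$ fact beyond those in $J_\emptyset$. In every component without $\mathit{Bad}$, either no default applies or some $P_j$ holds. Part 1 affects part 2 only through $\mathit{Bad}$, so $M_1$ is consistent with any maximal consistent subset of part 2. Their union is a CKR model by Lemma 4. □

*Proof of Theorem 4.* Let $\mathfrak S'$ be monadic, and let $\rho$ identify the predicates of $\mathfrak S_T$ with predicates of $\mathfrak S'$ as in Definition 4. Call $(\mathfrak S',\rho)$ *sound for $T$* if:

(a) all data are admissible for $\mathfrak S'$;

(b) for all data $\mathcal A$ and CKR models $M$ of $\mathfrak S'[\mathcal A]$, the extensions in $J_M$ of the predicates identified with the labels at $\mathsf c_1$, restricted to $\Delta$, form a solution of $C_T$.

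We show that soundness is decidable. If (a) fails, it still fails after all individuals not occurring in $\mathfrak S'$ are merged into one, since merging preserves derivations of $\bot$.

Suppose that (b) fails for $\mathcal A$ and $M$. Take the coarsest merging $\pi$ that respects $M$, keeps $o$ alone, and separates $\Delta$ from its complement, and under which merged elements of $\Delta$ satisfy the same subconcepts of $C_T$. Its number of classes has a bound computable from $\mathfrak S'$ and $T$. By Lemma 3, $\pi(M)$ is a CKR model for $\pi(\mathcal A)$ with least model $\pi(J_M)$. Its labelled interpretation is thus the image of the original one.

By induction, $x\in\Delta$ satisfies a subconcept iff $\pi(x)$ does. The cases of names and Boolean connectives are immediate. If $x$ satisfies $\exists r.B$, the image of a witness is a witness for $\pi(x)$. If $\pi(x)$ satisfies $\exists r.B$, the witnessing edge is the image of an edge $(x',y)$ within $\Delta$ with $\pi(x')=\pi(x)$. Then $y$ satisfies $B$ by induction, so $x'$ and hence $x$ satisfy $\exists r.B$. Universal restrictions are dual.

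In particular, $o$ still violates $C_T$. Any failure of soundness therefore occurs on data of computably bounded size. Up to renaming there are finitely many such data, and each can be checked.

Now suppose that a recursively enumerable class $\mathcal C$ of coherent monadic schemas contains a refinement of every coherent $\mathfrak S_T$. Given $T$, enumerate $\mathcal C$ and test the finitely many maps $\rho$ for each member. Accept when a sound pair is found.

If $\mathfrak S_T$ is coherent, its refinement is sound by Lemma 5, so we accept. If we accept, coherence of $\mathfrak S'$ together with (a) and (b) gives a solution of $C_T$ on all data. Then $\mathfrak S_T$ is coherent by Lemma 5. So the machines $T$ with coherent $\mathfrak S_T$ form a recursively enumerable set, contradicting Theorem 3(i). □

For Theorem 5 we need one further lemma.

**Lemma 6.** *For every $R$ in TFNP and either frame, there are a coherent schema $\mathfrak S_T$ and polynomial-time functions $f,g$ such that $g(x,\cdot)$ maps the CKR models of $\mathfrak S_T[f(x)]$ onto the solutions of $x$.*

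*Proof.* Encode $x=x_1\cdots x_n$ as $1x_11x_2\cdots1x_n0$. Every sequence $w0^\omega$ begins with exactly one such code. Let $T$ decode $x$, disregard the remaining input, guess $y$ and test $R(x,y)$. It runs forever if the test succeeds and halts otherwise.

Since $R$ is total, $T$ is perpetual. For a suitable polynomial $p$, every run of $p(|x|)$ steps has passed the test, and every solution is guessed in such a run. Apply Theorem 2. □

*Proof of Theorem 5.* (i) ⇒ (ii). Let $Q$ be complete. Define $Q^*$ on pairs $(z,V)$, where $V$ is a Boolean circuit. Its solutions are the pairs $(0,y)$ with $Q(z,y)$ and the pairs $(1,y)$ with $V(y)=1$. Then $Q^*$ is in TFNP, where here and below malformed inputs receive a trivial solution. Let $\mathfrak S_T$ be the schema for $Q^*$ from Lemma 6.

Let $\mathfrak S$ be coherent. By Lemma 2, finding a CKR model of $\mathfrak S[\mathcal A]$ is in TFNP if inadmissible data count as malformed. It therefore reduces to $Q$ by some $f_0,g_0$. Lemma 2 also yields, in polynomial time, a circuit $V_{\mathcal A}$ that accepts exactly the CKR models, written as bit vectors.

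Map $\mathcal A$ to $(f_0(\mathcal A),V_{\mathcal A})$. Decode $(0,y)$ as $g_0(\mathcal A,y)$ and $(1,y)$ as $y$. This maps the solutions of $Q^*$ onto the CKR models. Composing with Lemma 6 gives a translation into $\mathfrak S_T$.

(ii) ⇒ (iii). Take a class with one member.

(iii) ⇒ (i). Fix an enumerator of the class. Define a problem $Q$ on triples $(\mathfrak S',\mathcal A,1^t)$. A triple is well formed if:

- $\mathfrak S'$ is listed within $t$ steps;
- $\mathcal A$ is admissible for $\mathfrak S'$;
- $t$ is at least the bound $(2|\mathit{Inst}|+2)^k$ of Lemma 2 for $\mathfrak S'[\mathcal A]$.

The solutions of a well-formed triple are the CKR models of $\mathfrak S'[\mathcal A]$. Rules have at most three variables, so consistency tests take time polynomial in the schema and data together. Well-formedness and solutions can thus be checked in time polynomial in the triple. All listed schemas are coherent, so $Q$ is in TFNP.

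Given $R$ in TFNP, take its schema from Lemma 6 and translate it into a member $\mathfrak S'$ of the class. As $\mathfrak S'$ is fixed, its enumeration time and its number of sorts are constants, and a polynomial $t$ suffices. The composed maps reduce $R$ to $Q$. □

*Proof of Corollary 1.* Given a problem in TFNP, translate its schema from Lemma 6 into an exact one. Compute a CKR model by Proposition 1(ii) and decode it. □
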